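# One Fit Is Enough: Optimal Composite Goodness-of-fit Tests for Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel tests of a composite null hypothesis are usually calibrated either by ignoring the fit, which costs power, or by refitting the model many times, which costs computation and requires regularity. We determine how much power refitting can buy when the model is convex, as it is for mixtures of simulators. We study a test that computes one minimum MMD fit and evaluates its witness function on held-out data. Its level holds at every sample size, with no assumption of identifiability, smoothness or an interior parameter. For projection kernels it detects alternatives at squared distance of order $(1+\sqrt r+\kappa)/n$, where $r$ counts the residual degrees of freedom and, for a polyhedral model, $\kappa$ is the variance of the hat matrix of the fit. Our main result is that this rate is optimal for each individual model with bounded densities and a linear programming description, up to a polylogarithmic factor in the sample size. No valid test that sees the model through fits of statistical accuracy does better, even with superpolynomially many refits. Neither does any test that must explain its rejections, nor any test that must tolerate a drifting parameter.

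**Keywords:** bootstrap, convex models, hypothesis testing, kernel methods, minimax rates, minimum distance estimation

## 1. Introduction

A statistical model is seldom a single distribution. Checking a model $\mathcal M$ against independent observations from a distribution $Q$ therefore means testing the *composite* hypotheses

$$H_0^C: Q\in\mathcal M \qquad\text{against}\qquad H_1^C: Q\notin\mathcal M .$$

The data must both select a member of $\mathcal M$ and judge it, and the test has to account for this double use.

Key et al. (2025) gave a general solution based on kernels. Their statistic is the smallest maximum mean discrepancy (MMD) between the data and the model, and they analyse two calibrations. The wild bootstrap needs one fit but is conservative. The parametric bootstrap is asymptotically exact, but refits the model on every simulated data set. They identify this trade-off as a limitation for models with many parameters. Other calibrations have since been developed (Brück, Fermanian and Min, 2025; Brück, Reimoser and Baier, 2025; Escanciano and de Uña-Álvarez, 2026).

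This theory concerns regular models of fixed dimension. Many large models are irregular. Mixture weights vanish, shape constraints bind, and parameters fail to be identifiable. The parametric bootstrap is inconsistent at boundary points and can reject too often there (Andrews, 2000; Drton and Williams, 2011). One could respond with a double bootstrap, subsampling or some other refitting scheme. This raises the question studied here: *for a given model, what is the best power that any valid refitting scheme can have, and how many fits does it need?*

We answer this question for convex models described by linear programs, with distance measured by a projection kernel. The class contains finite mixtures, shape-constrained histograms, moment inequality models and mixtures over the parameter of a Lipschitz simulator. The answer depends on one matrix $S$, the average derivative of the fit with respect to the data. The best squared separation is

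$$\varepsilon_n^2=\frac{1+\sqrt{r}+\kappa}{n},\qquad r=\operatorname{tr}(I-S),\qquad \kappa=\operatorname{tr}\{S(I-S)\}. \tag{1}$$

The term $\sqrt r$ is the usual fluctuation of a chi-squared statistic. The term $\kappa$ is the price of the composite null. A direction that the model always fits, or never fits, contributes nothing to it.

The rate (1) is attained with a single fit, by one test that does not need to know $S$. The matching lower bound holds for each model separately. This is perhaps surprising, because minimum distance estimators are not minimax for every convex model (Chatterjee, 2014), and likelihood ratio tests are not minimax for every pair of cones (Wei et al., 2019). To our knowledge, matching bounds for convex nulls were previously available only for particular shapes or for nulls of small entropy.

Section 2 sets out the framework. Section 3 gives the test, its level and its power, and Section 4 gives the lower bound. Examples, limitations and related work follow in Sections 5 to 7. All proofs are in the appendix.

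## 2. Background

### 2.1 Kernel Discrepancies and Witness Functions

Let $K$ be a measurable kernel on $\mathcal X$ with $K(x,x)\le B$, where $B\geq1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. The embedding $\mu_P\in\mathcal H$ of a distribution $P$ satisfies $\mathbb E_Pf=\langle f,\mu_P\rangle$, and $\operatorname{MMD}(P,Q)=\|\mu_P-\mu_Q\|$ (Gretton et al., 2012). The unit vector in the direction of $\mu_Q-\mu_P$ is the *witness function*. It shows where $P$ and $Q$ disagree. We write $M=\{\mu_P:P\in\mathcal M\}$ and $\operatorname{MMD}(\mathcal M,Q)=\operatorname{dist}(\mu_Q,M)$.

### 2.2 Minimum Distance Fits

Fits are computed numerically, so we give them an accuracy. A distribution $\hat P\in\mathcal M$ is a *$\delta$-fit* to $y\in\mathcal H$ if

$$\langle y-\mu_{\hat P},\,\mu_P-\mu_{\hat P}\rangle\le\delta\,\|y-\mu_{\hat P}\|\qquad\text{for all }P\in\mathcal M. \tag{2}$$

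For a convex model, a $0$-fit is exactly a minimum MMD fit. In general, (2) says that no member of the model raises the mean of the current witness function by more than $\delta$. A *solver* is any rule that returns $\delta$-fits.

We give a test with $s$ observations the accuracy $\delta=s^{-1/2}$. This is the order of the Monte Carlo error when each model expectation is estimated from as many simulations as there are observations.

### 2.3 Three Notions of Validity

We consider three requirements on a test with nominal level $\alpha$. Each implies level $\alpha$ under $H_0^C$.

**Refit-valid.** The test accesses the model only by submitting points $y\in\mathcal H$ to a solver. It may choose them adaptively, and may simulate without limit from the distributions returned. Its level is at most $\alpha$ for every convex model and every solver.

The wild, parametric and iterated bootstraps all access the model in this way, as do subsampling and cross-fitting. We allow a refit-valid test to be tuned for power at one particular model.

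**Witness-valid.** Whenever the test rejects, it reports a function $f\in\mathcal H$ and claims that $\mathbb E_Qf>\sup_{P\in\mathcal M}\mathbb E_Pf$. For every $Q$, the probability of making a false claim is at most $\alpha$.

This formalises model criticism in the sense of Lloyd and Ghahramani (2015), where the user wants to know how the model fails.

**Drift-valid.** The test rejects with probability at most $\alpha$ whenever the conditional law of each observation, given the previous ones, belongs to $\mathcal M$.

This allows the parameter to change during data collection. Witness-valid and drift-valid tests may use complete knowledge of $\mathcal M$ and unlimited computation.

## 3. Methodology: The One-fit Test

### 3.1 Testing with the Fitted Witness

The test has an estimation stage and a testing stage, with no bootstrap.

> **Algorithm 1.** The input is $X_1,\dots,X_{2k}$, a level $\alpha$ and a solver of accuracy $\delta\le k^{-1/2}$.
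>
> **Stage 1 (Fit).** Let $Q_k$ be the empirical measure of $X_1,\dots,X_k$, and let $\hat P$ be a $\delta$-fit to $\mu_{Q_k}$. If $\mu_{\hat P}=\mu_{Q_k}$, do not reject. Otherwise set
> $$f=\frac{\mu_{Q_k}-\mu_{\hat P}}{\|\mu_{Q_k}-\mu_{\hat P}\|},\qquad g=f-\mathbb E_{\hat P}f-\delta .$$
> **Stage 2 (Test).** With $\eta=\min\{k^{-1/2},(36B)^{-1/2}\}$, reject and report $f$ if
> $$W=\prod_{i=k+1}^{2k}\{1+\eta g(X_i)\}\ge 1/\alpha .$$

By (2), the fitted distribution is, up to $\delta$, the least favourable member of the model for its own witness. Stage 2 therefore needs no correction for estimation error.

### 3.2 Theoretical Analysis

#### 3.2.1 Assumptions

**Assumption 1.** *The model $\mathcal M$ is nonempty and convex, and $M$ is closed.*

This holds when $P_\theta$ is affine in $\theta$ and $\theta$ ranges over a compact convex set. The parameter may have any dimension, lie on the boundary, or be unidentifiable.

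**Assumption 2.** *There is a probability measure $\lambda$ such that $K(x,y)=\sum_{j=1}^D\phi_j(x)\phi_j(y)$, where $1,\phi_1,\dots,\phi_D$ are orthonormal in $L^2(\lambda)$.*

The MMD is then the $L^2(\lambda)$ distance between densities at resolution $D$. Examples are trigonometric and wavelet kernels, and Pearson's kernel for categorical or binned data. A fixed bounded kernel gives the separation $n^{-1/2}$ in its own MMD for every model, so rates distinguish between tests only when the resolution grows. Flattening the spectrum over a growing number of components is also how kernel tests attain minimax rates for simple nulls (Balasubramanian et al., 2021; Hagrass et al., 2024).

We fix $b\ge1$ and measure power over the class $\mathcal Q$ of distributions with $dQ/d\lambda\le3b$.

To define the rate, fix $P\in\mathcal M$ and $n\ge1$. Let $\Pi$ be the projection onto $M_n=\sqrt n\,(M-\mu_P)$, and let $Z$ be a standard Gaussian vector in $\mathcal H$. Set

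$$S=\mathbb E\,\nabla\Pi(Z),\qquad r_n(P)=\operatorname{tr}(I-S),\qquad \kappa_n(P)=\operatorname{tr}\{S(I-S)\},$$

$$\varepsilon_n^2(P)=\frac{1+\sqrt{r_n(P)}+\kappa_n(P)}{n}.$$

The matrix $S$ is symmetric with $0\preceq S\preceq I$. Its trace is the usual number of degrees of freedom of a constrained fit (Meyer and Woodroofe, 2000).

If $M$ is a polytope, $\nabla\Pi(Z)$ is the *hat matrix*, the orthogonal projection onto the directions of the face that contains the fit. In that case

$$\kappa_n(P)=\mathbb E\|\nabla\Pi(Z)-S\|_F^2,$$

so $\kappa_n(P)$ is the variance of the hat matrix and can be estimated by simulation.

#### 3.2.2 Behaviour under $H_0^C$ and $H_1^C$

**Theorem 1 (Level).** *Under Assumption 1, for every bounded kernel and every $k$, Algorithm 1 is refit-valid, witness-valid and drift-valid.*

**Theorem 2 (Power).** *Let Assumptions 1 and 2 hold and let $\alpha,\beta\in(0,1)$. There is a constant $C$, depending only on $\alpha$, $\beta$ and $b$, with the following property. Let $Q\in\mathcal Q$, and let $P$ be a member of $\mathcal M$ closest to $Q$ in MMD. If*

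$$k\ge C\{n+B\log(2B)\}\qquad\text{and}\qquad \operatorname{MMD}(\mathcal M,Q)\ge C\varepsilon_n(P),$$

*then Algorithm 1 rejects with probability at least $1-\beta$, whichever solver is used.*

The bound adapts to the geometry of the model near $P$. It does not involve the estimation error of $\hat P$, which can be much larger than $\varepsilon_n(P)$.

## 4. Methodology: What Further Fits Can Achieve

The lower bound needs two more assumptions.

**Assumption 3.** *Every $P\in\mathcal M$ has a $\lambda$-density in the span of $1,\phi_1,\dots,\phi_D$, with values in $[1/b,b]$.*

The density is then $1+\mu_P$. The span condition is automatic for categorical or binned data with Pearson's kernel.

**Assumption 4.** *The set $M$ is within Hausdorff distance $n^{-2}$ of an affine image of a polytope with at most $N$ facets, where $N\ge1$.*

In other words, a linear program with $N$ inequalities describes the model, and auxiliary variables are allowed. There is no condition on how well the program is conditioned. The size $N$ enters only through

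$$\ell=\log(nN).$$

**Theorem 3 (Lower bound for each model).** *Let Assumptions 1–4 hold. There are constants $c,C>0$, depending only on $b$, with the following property. Let $n\ge\max\{3,CB\ell^4\}$ and $P\in\mathcal M$. Consider a test that uses at most $cn/\ell^3$ observations and satisfies one of these conditions at level $\alpha$:*

1. *it is refit-valid and makes at most $\exp(\ell^3)$ fits;*
2. *it is witness-valid;*
3. *it is drift-valid;*
4. *it has level $\alpha$ under $H_0^C$, and $\kappa_n(P)\le\sqrt{r_n(P)}$.*

*Then there is $Q\in\mathcal Q$ with $\operatorname{MMD}(\mathcal M,Q)\ge c\,\varepsilon_n(P)$ against which the power is at most $2\alpha+0.1$. In case 1, this holds when the test is run on $\mathcal M$ with an exact solver.*

Theorems 2 and 3 involve the same quantity $\varepsilon_n(P)$. They give a comparison that does not require us to evaluate it.

**Corollary 4 (One fit is enough).** *Let Assumptions 1–4 hold, with $n\ge3$, $\alpha\le1/4$ and $\beta\in(0,1)$. Suppose that a test as in case 1, 2 or 3 uses $s$ observations and has power at least $2/3$ against every $Q\in\mathcal Q$ with $\operatorname{MMD}(\mathcal M,Q)\ge\varepsilon$. If $n\ge C(s\ell^3+B\ell^4)$ and $k\ge Cn$, then Algorithm 1 has power at least $1-\beta$ against every $Q\in\mathcal Q$ with $\operatorname{MMD}(\mathcal M,Q)\ge C\varepsilon$. The constant $C$ depends only on $\alpha$, $\beta$ and $b$.*

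Thus the three notions of validity have the same cost, and further refits can save at most a polylogarithmic factor in the sample size.

The proof of Theorem 3 uses a Gaussian prior whose covariance is proportional to $S$. Its draws lie at distance at least of order $\sqrt{\kappa/n}$ from the model. With somewhat fewer than $n$ observations, however, the posterior mean fluctuates with covariance bounded by a small multiple of $S^2$, and we show that it essentially stays inside the model. Each of the three requirements then prevents rejection. A further perturbation of the prior, too small to detect, supplies the term $\sqrt r$.

## 5. Examples

Gaussian integration by parts gives $\operatorname{tr}S=\mathbb E\langle\Pi(Z),Z\rangle$. Hence, for every $P$,

$$\kappa_n(P)\le\min\{r_n(P),\operatorname{tr}S\},\qquad \operatorname{tr}S\le\sqrt n\;\mathbb E\max_{\mu\in M}\langle\mu,Z\rangle. \tag{3}$$

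### 5.1 Regular Points and Boundary Points

For a simple null, $S=0$ and $\varepsilon_n^2\asymp\sqrt D/n$, the classical rate (Ingster and Suslina, 2003). At a relative interior point of a $p$-dimensional model, $\kappa_n\to0$ and $r_n\to D-p$ as $n\to\infty$. The parameters then cost nothing.

Now let $\phi_1,\dots,\phi_p$ have disjoint supports. Consider the densities $1+\sum_{j\le p}\theta_j\phi_j$ with $0\le\theta_j\le(4B)^{-1/2}$, and take $n\ge4B$. At $\theta=0$ the matrix $S$ is diagonal, with $p$ entries in $[1/3,1/2]$ and the others zero. Hence $\varepsilon_n^2\asymp(p+\sqrt D)/n$. Each binding constraint has a constant cost, which refitting cannot remove.

### 5.2 Mixtures of Simulators

A mixture of $N$ known components with unknown weights is an affine image of a simplex. It satisfies Assumption 4 however much the components overlap. Under Assumption 3, (3) gives

$$\varepsilon_n^2\lesssim\frac{\sqrt D}{n}+\sqrt{\frac{\log N}{n}}.$$

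The actual rate can be smaller, and Algorithm 1 attains it automatically. In this example, case 1 of Theorem 3 uses validity only for mixtures with at most one extra component.

More generally, let $\{P_\theta\}$ be a simulator whose embedding is Lipschitz in $\theta$ over a compact subset of $\mathbb R^p$. Suppose that $\theta$ varies between observed units according to an unknown law. The resulting model is convex, and a grid gives Assumption 4 with $\ell=O(p\log n)$. Corollary 4 therefore covers every such simulator that satisfies Assumption 3.

### 5.3 Tolerance Balls

Let $M$ be the ball of radius $\varrho$ about the origin, where $1\le\varrho\sqrt n\le\sqrt D/2$ and $\varrho\le(4B)^{-1/2}$. Assumption 4 holds with $N=O(D\log n)$ (Ben-Tal and Nemirovski, 2001).

At the centre, $S$ is a multiple of the identity, $S\preceq I/2$, and

$$\operatorname{tr}S=\mathbb E\big[\|Z\|\min\{\|Z\|,\varrho\sqrt n\}\big]\asymp\varrho\sqrt{nD}.$$

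With (3), this gives $\sup_P\varepsilon_n^2(P)\asymp\varrho\sqrt{D/n}$. As the radius grows, the rate moves from the testing rate $\sqrt D/n$ to the estimation rate $D/n$.

## 6. Limitations

Theorem 3 covers all level-$\alpha$ tests only when $\kappa\le\sqrt r$. Some restriction is needed otherwise. In Section 5.3, the unbiased estimator of $\|\mu_Q\|^2$ has standard deviation $O(\sqrt D/n+\|\mu_Q\|/\sqrt n)$. A test built on the exact equation of the ball therefore detects squared distances of order $\sqrt D/n$. We do not characterise the unrestricted minimax rate of a general convex null.

Case 1 relies on the test having to remain valid with a solver of accuracy $s^{-1/2}$. A test that can rely on exact fits may be able to identify the model by querying its facets, and then use a procedure specific to that model.

Our results concern convex models. A nonlinear family with one common parameter value is covered only through its convex hull. The power results also require a projection kernel and bounded densities. Assumption 4 is used only in Lemma 8, and we do not know whether Theorem 3 holds for every convex model with $\ell=\log n$.

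Finally, these are statements about rates. For a regular model of small dimension, the parametric bootstrap avoids splitting the data and may well have better constants.

## 7. Connections with Existing Tests

### 7.1 Minimax Tests of Convex Hypotheses

The closest work is by Blanchard et al. (2018), in the Gaussian sequence model. They determine the unrestricted rates for half-spaces, balls and, up to logarithms, orthants and inflated orthants. They also give an upper bound for sets with rounded boundaries, and ask for a geometric quantity that describes every convex null. Our results give such a quantity for polyhedral nulls under each requirement in Section 2.3.

Rates are also known for nulls of small entropy (Gayraud and Pouet, 2005), for cones of positive, monotone and convex functions (Juditsky and Nemirovski, 2002), and for norm balls (Canonne et al., 2022; Kania et al., 2025). These lower bounds apply to all tests, but use priors designed for the shape in question. Our prior is obtained from the fitting map of the model. R. Zhao (2026) studies a different resource, the number of simulator calls needed for valid critical values.

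### 7.2 Split-sample Tests and Betting

The ingredients of Algorithm 1 are familiar. Testing a learned witness on fresh data appears in Kübler et al. (2022) and Kim and Ramdas (2024). Gerber et al. (2023) prove minimax optimality of classifier tests for several problems, including simple nulls. Stage 2 is a betting test in the style of Shekhar and Ramdas (2024). Playing the projection residual against a convex set goes back to Blackwell (1956), and J. Zhao (2026) relates this idea to betting.

Tests based on one supermartingale common to all members of the null remain valid under drift (Ramdas et al., 2022), so case 3 of Theorem 3 limits them too. Our contribution is the rate (1) and its optimality for each model.

## 8. Conclusion

For convex models described by linear programs, the trade-off between refitting and power disappears at the level of rates. One fit gives a valid test, and its power is governed by the residual degrees of freedom and the variability of the hat matrix. No valid refitting scheme improves on it by more than polylogarithmic factors. The same test explains its rejections and tolerates drift. Natural next steps are kernels with a decaying spectrum and an analogue of $\kappa$ for non-convex families.

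## Appendix A. Theoretical Results

### A.1 Definitions

Under Assumption 2 we identify $\mathcal H$ with $\mathbb R^D$, so that $u(x)=\langle u,\phi(x)\rangle$ with $\phi=(\phi_1,\dots,\phi_D)$. Then $\|\phi(x)\|^2\le B$, and integrating shows that $D\le B$.

Fix $P$ and $n$, and write $r=r_n(P)$ and $\kappa=\kappa_n(P)$. Let $h(u)=\max_{w\in M_n}\langle u,w\rangle$. This is nonnegative because $0\in M_n$. Define $\zeta(z)=\Pi(z)-Sz$ and

$$F(z)=\operatorname{dist}^2(Sz,M_n)+\min_u\big\{\|u-(I-S)z\|^2+h(u)\big\}+\langle Sz,(I-S)z\rangle .$$

Each term is convex and nonnegative. Using $0\in M_n$ and $u=0$ gives $F(z)\le\|z\|^2$.

For the lower bound, set

$$\sigma=n^{-1/2},\qquad k=\lfloor cn/\ell^3\rfloor,\qquad \tau=128\sigma\ell,\qquad m=\mu_P+\sigma\,\mathbb E\Pi(Z).$$

By convexity $m\in M$, so $\bar p=1+m$ is a density with values in $[1/b,b]$. Given a symmetric matrix $0\preceq A\preceq I$, define

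$$U=m+4\sigma A^{1/2}Z',\qquad Y=U+\tau Z'', \tag{4}$$

where $Z'$ and $Z''$ are independent standard Gaussian vectors.

Let $\tilde q_U$ be the function $1+U$ clipped pointwise to $[\bar p/2,3\bar p/2]$. Let $Q_U$ have density $q_U=\tilde q_U/\int\tilde q_U\,d\lambda$. Then $Q_U\in\mathcal Q$.

In Theorem 3 we first choose $c$ small and then $C$ large. We write $C'$ for constants that depend only on $b$, and $o(1)$ for quantities that are uniformly as small as desired when $C$ is large.

### A.2 Preliminary Results

We use four standard facts.

**(P1) Projections.** The map $\Pi$ is $1$-Lipschitz and is the gradient of a convex function. It satisfies $\langle z-\Pi(z),w-\Pi(z)\rangle\le0$ for all $w\in M_n$. Gaussian integration by parts gives $S=\mathbb E[\Pi(Z)Z^\top]$.

**(P2) Convex comparison.** Let $G$ be convex. Its expectation under a centred Gaussian law increases with the covariance matrix. For independent bounded random vectors $V_i$ and independent standard normals $\gamma_i$,

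$$\mathbb EG\Big(\sum_i(V_i-\mathbb EV_i)\Big)\le\mathbb EG\Big(\sqrt{2\pi}\sum_i\gamma_iV_i\Big).$$

Both statements follow from Jensen's inequality. For the second, symmetrise and use $\mathbb E|\gamma_i|=\sqrt{2/\pi}$.

**(P3) Poincaré's inequality.** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.

**(P4) Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). If $x_1,\dots,x_J$ are independent with $\lambda$-density at most $b_0$, then

$$\mathbb P\Big(\Big\|\sum_{j\le J}\phi(x_j)\phi(x_j)^\top\Big\|_{\rm op}>2b_0J\Big)\le D\,(e/4)^{b_0J/B}.$$

### A.3 Auxiliary Results

The first lemma shows that $\kappa$ bounds the nonlinear part of the fit. The second is deterministic and bounds the margin of the fitted witness. Proofs are in Section A.5.

**Lemma 5.** *We have $\mathbb E\|\zeta(Z)\|^2+\mathbb E\langle Z-\Pi(Z),\Pi(Z)\rangle=\kappa$, and both terms are nonnegative. Moreover, $\mathbb EF(Z)\le3\kappa$.*

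**Lemma 6.** *Let $v\ne0$ satisfy $h(v)=0$, and let $\rho=\|v\|$. Let $\xi\in\mathcal H$, $e\in M_n$ and $R=v+\xi-e$. Suppose that $\langle R,w-e\rangle\le\|R\|$ for all $w\in M_n$, and that*

$$F(2\xi)+F(-2\xi)+|\langle v,S\xi\rangle|+|\langle v,\xi\rangle|+\|(I-S)\xi\|+\rho\le\rho^2/100. \tag{5}$$

*Then $R\ne0$ and $\langle R,v-e\rangle\ge25\|R\|$.*

The next two lemmas show that the prior lies far from the model while its posterior mean does not. The last transfers the argument from Gaussian observations to independent samples.

**Lemma 7.** *Let $\kappa_A=\operatorname{tr}\{A(I-S)\}$. If $\kappa_A\ge\max\{\kappa/2,10^5\}$, then $\operatorname{dist}(U,M)\ge\sigma\sqrt{\kappa_A}/2$ with probability at least $0.99$.*

**Lemma 8.** *Under the assumptions of Theorem 3,*

$$\mathbb E\operatorname{dist}\Big(m+\frac{\sigma}{8\ell}SZ,\;M\Big)\le C'n^{-2}.$$

**Lemma 9.** *Under the assumptions of Theorem 3, the following hold for every $0\preceq A\preceq I$.*

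*(i) $\mathbb E\|\mu_{Q_U}-U\|\le\mathbb E\|q_U-1-U\|_{L^2(\lambda)}\le n^{-3}$.*

*(ii) There is a randomised map $Y\mapsto\tilde X\in\mathcal X^k$, not depending on $A$, such that the law of $(U,\tilde X)$ is within total variation $n^{-3}$ of the law of $(U,X)$, where $X\mid U\sim Q_U^{\otimes k}$.*

### A.4 Proofs of Main Results

**Proof of Theorem 1.** Since $|f|\le\sqrt B$ and $\delta\le1$, we have $|\eta g|\le1/2$. By (2), $\mathbb E_Pg\le0$ for every $P\in\mathcal M$.

Suppose that each conditional law belongs to $\mathcal M$. Given Stage 1, the partial products of $W$ then form a nonnegative supermartingale, so $\mathbb P(W\ge1/\alpha)\le\alpha$. This proves drift-validity and refit-validity.

If the observations are independent with law $Q$ and $\mathbb E_Qf\le\sup_P\mathbb E_Pf$, then $\mathbb E_Qg\le0$. The same bound, given Stage 1, proves witness-validity. ∎

**Proof of Theorem 2.** Set

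$$v=\sqrt n(\mu_Q-\mu_P),\qquad \xi=\sqrt n(\mu_{Q_k}-\mu_Q),\qquad e=\sqrt n(\mu_{\hat P}-\mu_P).$$

Since $P$ is closest to $Q$, we have $h(v)=0$. Since $\sqrt n\,\delta\le1$, (2) gives the condition on $R$ in Lemma 6. We show that (5) holds with high probability.

By (P2), $\mathbb EF(\pm2\xi)\le\mathbb EF(z)$, where

$$z=\frac{\sqrt{8\pi n}}{k}\sum_{i\le k}\gamma_i\phi(X_i).$$

Apply (P4) with $b_0=3b$. Outside an event of probability $D(e/4)^{3bk/B}\le1/B$, the conditional covariance of $z$ given the data is at most $(48\pi bn/k)I\preceq I$. The conditional mean of $F(z)$ is then at most $3\kappa$, by (P2) and Lemma 5. On the exceptional event it is at most $8\pi nB/k\le B$, because $F(z)\le\|z\|^2$. Hence $\mathbb EF(\pm2\xi)\le3\kappa+1$.

The covariance of $\xi$ is at most $(3bn/k)I\preceq I$. The left side of (5) therefore has mean at most $6\kappa+2+\sqrt r+3\rho$. Since $\rho^2\ge C^2(1+\sqrt r+\kappa)$, this is at most $\beta\rho^2/200$ for large $C$. By Markov's inequality, (5) holds with probability at least $1-\beta/2$.

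On that event, $f=R/\|R\|$ and Lemma 6 gives

$$\bar g:=\mathbb E_Qg=\frac{\langle R,v-e\rangle}{\sqrt n\,\|R\|}-\delta\ge\frac{24}{\sqrt n}.$$

Condition on Stage 1. We have $\eta=k^{-1/2}$, $\eta\bar g\le1/2$ and $\operatorname{Var}_Qg\le3b$. On $[-1/2,1/2]$, the function $\log(1+t)$ is $2$-Lipschitz and is at least $t-t^2$. Therefore

$$\mathbb E\log W\ge\frac{\sqrt k\,\bar g}{2}-3b\ge12\sqrt C-3b,\qquad \operatorname{Var}(\log W)\le12b .$$

For large $C$, Chebyshev's inequality gives $W\ge1/\alpha$ with conditional probability at least $1-\beta/2$. ∎

**Proof of Theorem 3.** We regard the test as a function of $k$ observations, some of which it may ignore. In case 1, every $k^{-1/2}$-fit is a permissible answer from its solver.

*Step 1: bounded complexity.* Suppose that $1+\sqrt r+\kappa\le10^6$. Take a unit vector $u$ and a distribution $P'\in\mathcal M$ that maximises $\langle u,\mu_{P'}\rangle$. Let $Q$ have density $1+\mu_{P'}+\sigma u$. Since $|\sigma u(x)|\le\sqrt{B/n}\le1/b$, we have $Q\in\mathcal Q$. Its distance from the model is $\sigma\ge10^{-3}\varepsilon_n(P)$.

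The chi-squared divergence of $Q^{\otimes k}$ from $P'^{\otimes k}$ is at most $e^{bk/n}-1=o(1)$, so the power is at most $\alpha+o(1)$. From now on, assume that $1+\sqrt r+\kappa>10^6$.

*Step 2: a posterior mean close to the model.* Take $A=A_0:=S+n^{-2}(I-S)$ in (4), and let $V=16\sigma^2A_0$. Given $Y$, the vector $U$ is Gaussian with mean $\bar U=\mathbb E[U\mid Y]$ and covariance $\Sigma=\tau^2V(V+\tau^2I)^{-1}$. Since $n^{-2}I\preceq A_0\preceq I$,

$$n^{-3}I\preceq\Sigma\preceq(16/n)I. \tag{6}$$

The vector $\bar U-m$ is centred Gaussian with covariance

$$V^2(V+\tau^2I)^{-1}\preceq\Big(\frac{\sigma}{8\ell}A_0\Big)^2 .$$

The distance to $M$ is convex and $1$-Lipschitz. Hence (P2), Lemma 8 and $D\le n$ give

$$\mathbb E\operatorname{dist}(\bar U,M)\le C'n^{-2}. \tag{7}$$

By (7), Lemma 9(i) and Markov's inequality, the following holds with probability $1-o(1)$, simultaneously for all unit vectors $f$:

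$$\mathbb E_{Q_U}f-\sup_{P'\in\mathcal M}\mathbb E_{P'}f\le\langle f,U-\bar U\rangle+n^{-7/4}. \tag{8}$$

When the test is run on $\tilde X$ with the model $\mathcal M$, everything it computes is a function of $Y$ and independent random numbers. All of this is independent of $U-\bar U\sim\mathcal N(0,\Sigma)$.

*Step 3: under this prior, the rejection probability is at most $2\alpha+o(1)$.* By Lemma 9(ii), we may pass between $(U,X)$ and $(U,\tilde X)$ at a cost of $n^{-3}$ in any probability.

*Case 1.* Run the test on $\tilde X$ with the exact solver for $\mathcal M$. Let $f_j$ be the normalised residual of the $j$th fit, omitting fits with zero residual. By (6) and a union bound,

$$\mathbb P\Big(\max_j\langle f_j,U-\bar U\rangle>\tfrac12k^{-1/2}\Big)\le\exp\Big(\ell^3-\frac{n}{128k}\Big)=o(1).$$

Each exact fit maximises the mean of its own $f_j$ over $\mathcal M$. So (8) shows that, with probability $1-o(1)$, every answer is also a $k^{-1/2}$-fit for the larger model

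$$\mathcal M_U=\operatorname{conv}(\mathcal M\cup\{Q_U\}).$$

The same is then true when the test is run on $X$.

Consider the solver for $\mathcal M_U$ that returns the exact fit in $\mathcal M$ whenever this is permissible, and an exact fit in $\mathcal M_U$ otherwise. Since $Q_U\in\mathcal M_U$, the test rejects with probability at most $\alpha$ under this solver. The two runs agree with probability $1-o(1)$, so the original run rejects with probability at most $\alpha+o(1)$.

*Case 2.* Reporting $f=0$ is always a false claim, so we may assume that the reported $f$ has unit norm. Run the test on $\tilde X$. Given its output, $\langle f,U-\bar U\rangle$ is centred Gaussian with standard deviation at least $n^{-3/2}$. It is therefore at most $-n^{-7/4}$ with probability at least $1/2-n^{-1/4}$. When this happens and (8) holds, the claim is false. Thus $\frac12\mathbb P(\text{reject})\le\alpha+o(1)$.

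*Case 3.* For $0\le i<k$, let $q_i=\mathbb E[q_U\mid X_1,\dots,X_i]$. This is the conditional density of $X_{i+1}$ given the past. Let $U^*$ be the point of $M$ nearest to $\bar U$, and define

$$p_i(x_1,\dots,x_i)=1+\mathbb E[U^*\mid\tilde X_1=x_1,\dots,\tilde X_i=x_i].$$

By convexity, we may choose a version of $p_i$ that is always the density of a member of $\mathcal M$. With $\psi_i=\operatorname{sign}(q_i-p_i)$, evaluated along $X$,

$$\mathbb E\|q_i-p_i\|_{L^1(\lambda)}=\mathbb E\int\psi_i\,(q_U-p_i)\,d\lambda .$$

The integral is a function of $(U,X)$ bounded by $2$ in absolute value. We make four replacements in turn:

- $X$ by $\tilde X$, at a cost of $4n^{-3}$;
- $q_U$ by $1+U$, at a cost of $n^{-3}$, by Lemma 9(i);
- $U$ by $\bar U$, at no cost, by independence;
- $\bar U$ by $U^*$, at a cost of $C'n^{-2}$, by (7).

The resulting expectation is zero by the definition of $p_i$. Hence $\mathbb E\|q_i-p_i\|_{L^1(\lambda)}\le C'n^{-2}$.

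Coupling one observation at a time shows that the law of $X$ is within total variation $C'k/n^2=o(1)$ of the process with conditional densities $p_i$. The test has level $\alpha$ under that process, so it rejects with probability at most $\alpha+o(1)$.

*Step 4: moving the prior away from the model.* Let $t=(1+r)^{-1/2}$, so that $t\ge n^{-2}$, and let $A_1=S+t(I-S)$. The covariance matrices of $Y$ under $A_0$ and $A_1$ are both functions of $S$. For each eigenvalue $s_j$ of $S$, the ratio of their eigenvalues is $1+x_j$, where

$$0\le x_j\le\frac{16\sigma^2t(1-s_j)}{\tau^2}\le\frac{t(1-s_j)}{\ell^2}.$$

The Kullback–Leibler divergence between the two laws of $Y$ is at most $\frac14\sum_jx_j^2\le t^2r/\ell^4\le\ell^{-4}$. By Pinsker's inequality and Lemma 9(ii), the rejection probability under $A_1$ is also at most $2\alpha+o(1)$.

Since $\operatorname{tr}\{(I-S)^2\}=r-\kappa\geq0$,

$$\kappa_{A_1}=\kappa+t(r-\kappa)\ge\max\{\kappa,\sqrt r-1\}\ge\frac{1+\sqrt r+\kappa}{3}.$$

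Lemmas 7 and 9(i) give $\operatorname{MMD}(\mathcal M,Q_U)\ge\varepsilon_n(P)/4$ with probability at least $0.98$. Some $Q_U$ in this event has power at most $2\alpha+0.02+o(1)$. This proves cases 1–3.

*Step 5: case 4.* Use $A_0=0$ and $A_1=t(I-S)$ instead. Under $A_0$, the distribution $Q_U$ has density $\bar p$ and belongs to the model, so the rejection probability is at most $\alpha$. The divergence bound of Step 4 is unchanged. Finally, $\kappa\le\sqrt r$ implies

$$\kappa_{A_1}=t(r-\kappa)\ge\sqrt r-2\ge\max\Big\{\frac\kappa2,\frac{1+\sqrt r+\kappa}{3}\Big\},$$

and we conclude as in Step 4. ∎

**Proof of Corollary 4.** Since $2/3>2\alpha+0.1$, Theorem 3 forces $c\,\varepsilon_n(P)<\varepsilon$ for every $P\in\mathcal M$. Also $B\log(2B)\le n$. Theorem 2 now gives the result. ∎

### A.5 Proofs of Auxiliary Results

**Proof of Lemma 5.** Write $\zeta=\zeta(Z)$. Then $\Pi(Z)=SZ+\zeta$ and $Z-\Pi(Z)=(I-S)Z-\zeta$. By (P1), $\mathbb E[\zeta Z^\top]=0$, so

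$$\mathbb E\langle Z-\Pi(Z),\Pi(Z)\rangle=\kappa-\mathbb E\|\zeta\|^2 .$$

Also by (P1), the inner product equals $h(Z-\Pi(Z))$, which is nonnegative.

To bound $F(Z)$, use $\Pi(Z)\in M_n$ in its first term and $u=Z-\Pi(Z)$ in its second. Each of the three terms then has mean at most $\kappa$. ∎

**Proof of Lemma 6.** Write $x=S\xi$, $y=(I-S)\xi$, $\omega=\langle x,y\rangle\ge0$ and $\Gamma=F(2\xi)+F(-2\xi)$. By the definition of $F$, there are points $e_\pm=\pm2x+a_\pm\in M_n$ and $u_\pm=\pm2y+d_\pm$ such that

$$\sum_\pm\big\{\|a_\pm\|^2+\|d_\pm\|^2+h(u_\pm)\big\}+8\omega=\Gamma .$$

Add the three inequalities

$$\langle u_-,e_+\rangle\le h(u_-),\qquad\langle u_+,e_-\rangle\le h(u_+),\qquad\langle u_-,e_-\rangle\le h(u_-).$$

The terms $\langle y,a_-\rangle$ and $\langle d_-,x\rangle$ cancel, which leaves

$$\begin{aligned}-2\langle y,a_+\rangle-2\langle d_+,x\rangle&\le4\omega+h(u_+)+2h(u_-)-\langle d_-,a_+\rangle-\langle d_+,a_-\rangle-\langle d_-,a_-\rangle\\&\le2\Gamma .\end{aligned} \tag{9}$$

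Let $w=e-x$, so that $R=y+v-w$, and let $G=\langle R,e\rangle$. Expanding gives

$$G=\langle R,x\rangle+\langle y,e\rangle-\omega+\langle v,w\rangle-\|w\|^2. \tag{10}$$

The condition on $R$ at the point $e_+$, and the definition of $h$, give

$$2\langle R,x\rangle\le G+\|R\|-\langle R,a_+\rangle,\qquad 2\langle y,e\rangle\le h(u_+)-\langle d_+,e\rangle .$$

By (9),

$$-\langle R,a_+\rangle-\langle d_+,e\rangle\le\Gamma+\sqrt\Gamma\,(\rho+2\|w\|).$$

Since $\langle v,e\rangle\le0$, we also have $\langle v,w\rangle\le|\langle v,x\rangle|$. Substitute these bounds into twice (10), and use $2\sqrt\Gamma\|w\|\le\Gamma+\|w\|^2$. This yields

$$G+\|w\|^2\le\|R\|+3\Gamma+\rho\sqrt\Gamma+2|\langle v,x\rangle| .$$

Condition (5) implies $\rho\ge100$ and $\|R\|\le\|y\|+\rho+\|w\|\le0.01\rho^2+\|w\|$. Hence

$$G+\|w\|^2\le0.14\rho^2+\|w\|.$$

The condition on $R$ at the point $0$ gives $G\ge-\|R\|$. So $\|w\|^2\le0.15\rho^2+2\|w\|$, which forces $\|w\|\le\rho$. It follows that $G\le0.15\rho^2$ and $\|R\|\le0.02\rho^2$.

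Finally,

$$\langle R,v\rangle=\rho^2+\langle v,\xi\rangle-\langle v,e\rangle\ge0.99\rho^2 .$$

Thus $R\neq0$ and $\langle R,v-e\rangle\ge0.84\rho^2\ge25\|R\|$. ∎

**Proof of Lemma 7.** Let $\bar m=\mathbb E\Pi(Z)=\mathbb E\zeta(Z)$, and let

$$T=\sqrt n(U-\mu_P)=\bar m+4A^{1/2}Z'.$$

Couple $Z$ to $Z'$ by $Z=A^{1/2}Z'+(I-A)^{1/2}Z_0$, where $Z_0$ is an independent standard Gaussian vector. Write $R=Z-\Pi(Z)$.

We have $\mathbb ER=-\bar m$ and $\mathbb E[Z'\mid Z]=A^{1/2}Z$, so $\mathbb E\langle R,T\rangle=4\kappa_A-\|\bar m\|^2$. Lemma 5 gives $\mathbb E\langle R,\Pi(Z)\rangle\le\kappa-\|\bar m\|^2$. By (P1),

$$\mathbb E\langle R,T-\Pi(T)\rangle\ge\mathbb E\langle R,T-\Pi(Z)\rangle\ge4\kappa_A-\kappa\ge2\kappa_A .$$

Since $T$ is a function of $Z'$, we may replace $R$ on the left by

$$\mathbb E[R\mid Z']=(I-S)A^{1/2}Z'-\mathbb E[\zeta(Z)\mid Z'].$$

The $L^2$ norm of this vector is at most $\sqrt{\kappa_A}+\sqrt\kappa\le(1+\sqrt2)\sqrt{\kappa_A}$. The Cauchy–Schwarz inequality therefore gives $\mathbb E\operatorname{dist}^2(T,M_n)\ge2\kappa_A/3$.

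The distance is a $4$-Lipschitz function of $Z'$. By (P3), its variance is at most $16$, and so its mean is at least $0.8\sqrt{\kappa_A}$. Chebyshev's inequality completes the proof. ∎

**Proof of Lemma 8.** The lemma says that a damped linear part of an $M$-valued map stays close to $M$. For symmetric bodies, bounds of this kind follow from Pisier's $K$-convexity inequality (Pisier, 1989). We have no symmetry, and instead apply a level-one inequality (see Talagrand, 1996) to the slack variables of the linear program.

The inequality states that, for measurable $w:\mathbb R^D\to[0,1]$ with $a=\mathbb Ew(Z)>0$,

$$\|\mathbb E[w(Z)Z]\|\le a\sqrt{2\log(1/a)}. \tag{11}$$

Indeed, let $u=\mathbb E[w(Z)Z]/a$. Jensen's inequality gives $e^{\|u\|^2}\le\mathbb E[w(Z)e^{\langle u,Z\rangle}]/a\le e^{\|u\|^2/2}/a$.

Write the approximating set in Assumption 4 as $\mathcal A(\mathcal W)$, with $\mathcal A$ affine. Using the facet slacks as coordinates, we may take $\mathcal W$ to be the intersection of an affine subspace with a nonnegative orthant of dimension at most $N$. Scale each coordinate to have maximum $1$ on $\mathcal W$. Averaging the maximisers gives a point $\bar w\in\mathcal W$ whose coordinates are all at least $1/N$.

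For each $z$, take the point of $\mathcal A(\mathcal W)$ nearest to $\mu_P+\sigma\Pi(z)$, and let $w_0(z)$ be its preimage of least norm in $\mathcal W$. Set $w=(1-n^{-2})w_0+n^{-2}\bar w$. Since $M$ has diameter at most $2b$,

$$\|\mathcal A(w(z))-\mu_P-\sigma\Pi(z)\|\le C'n^{-2}\qquad\text{for all }z. \tag{12}$$

For a vector-valued function $G$, define

$$(\Lambda G)(z)=\mathbb EG(Z)+\frac1{8\ell}\,\mathbb E[G(Z)Z^\top]z .$$

This operator is a contraction in Gaussian $L^2$ and commutes with affine maps. So (12) gives

$$\mathbb E\Big\|\mathcal A(\Lambda w(Z))-m-\frac{\sigma}{8\ell}SZ\Big\|\le C'n^{-2}.$$

The vector $\Lambda w(Z)$ lies in the affine subspace that defines $\mathcal W$. Its $j$th coordinate is Gaussian with mean $a_j\ge1/(n^2N)\ge e^{-2\ell}$. By (11), its standard deviation is at most $a_j/(4\sqrt\ell)$, so it is negative with probability at most $e^{-8\ell}$.

Thus $\Lambda w(Z)\in\mathcal W$ outside an event of probability $Ne^{-8\ell}\le n^{-8}$, and then $\mathcal A(\Lambda w(Z))$ is within $n^{-2}$ of $M$. On the exceptional event, the distance in the lemma is at most $\sigma\|Z\|$, because $m\in M$. This event contributes at most $\sigma\sqrt D\,n^{-4}\le n^{-4}$ to the mean. ∎

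**Proof of Lemma 9.** (i) For each $x$, the variable $(U-m)(x)$ is centred Gaussian with variance at most $16B/n\le16/(C\ell^4)$. Clipping occurs only if its absolute value exceeds $1/(2b)$. Hence, for large $C$, clipping at any given $x$ has probability at most $n^{-8}$, and $\Delta=\tilde q_U-1-U$ satisfies $\mathbb E\|\Delta\|_{L^2(\lambda)}^2\le n^{-8}$.

Since $\int\tilde q_U\,d\lambda=1+\int\Delta\,d\lambda$ and $q_U\le3b$,

$$\|q_U-1-U\|_{L^2(\lambda)}\le(3b+1)\|\Delta\|_{L^2(\lambda)} .$$

This proves the second inequality. The first holds because $\mu_{Q_U}-U$ is the orthogonal projection of $q_U-1-U$ onto $\mathcal H$.

(ii) Draw $J=8k$ independent proposals $x_j$ from the density $\bar p$, and let $\Phi$ be the matrix with rows $\phi(x_j)$. We have $k\ge cCB\ell/2$. So (P4) gives $\|\Phi\Phi^\top\|_{\rm op}\le2bJ$ outside an event of probability $n^{-4}$.

Put $\nu=1/(20b\sqrt\ell)$. For small $c$, the last bound implies $\tau^2\Phi\Phi^\top\preceq\nu^2I$. Add an independent $\mathcal N(0,\nu^2I-\tau^2\Phi\Phi^\top)$ vector to $(1+Y(x_j))_{j\le J}$. Given $U$ and the proposals, the resulting coordinates $T_j$ are independent, with

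$$T_j\sim\mathcal N(1+U(x_j),\nu^2).$$

Accept $x_j$ with probability $T_j/(2\bar p(x_j))$, clipped to $[0,1]$. Let $\tilde X$ consist of the first $k$ accepted points. If the construction fails at any stage, return a fixed value. This map does not depend on $A$.

Compare it with the ideal sampler that accepts $x_j$ with probability $\tilde q_U(x_j)/(2\bar p(x_j))\in[1/4,3/4]$. Given $U$, the points accepted by the ideal sampler are independent with law $Q_U$. It accepts fewer than $k$ points with probability at most $e^{-k/4}\le n^{-4}$.

By the proof of (i), $\tilde q_U(x_j)=1+U(x_j)$ for all $j$, outside an event of probability $Jn^{-8}\le n^{-4}$. In that case $T_j/(2\bar p(x_j))$ has the ideal acceptance probability as its mean, and has standard deviation at most $1/(40\sqrt\ell)$. Clipping it to $[0,1]$ changes its mean by at most $e^{-50\ell}$.

The two sequences of decisions can therefore be coupled to agree outside a further event of probability $Je^{-50\ell}\le n^{-4}$. The total error is at most $4n^{-4}\le n^{-3}$. ∎
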